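# Sequential Diversification via Ordered Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential sum diversity of a ranking is the expected sum of pairwise distances among the items that a user accepts before leaving. Wang, Tu, and Gionis proved that, when all continuation probabilities lie in an interval $[a,b]\subset(0,1)$, two algorithms that optimize only the first $\tau$ positions approximate this objective within a constant factor.

We give a short, self-contained proof of both guarantees. It uses one auxiliary objective, the *ordered star*, and two one-line recursions. The resulting ratios are $(1-b)(1-b^{\tau-1})$ and half of this value. They are never smaller than the original ratios, and they do not depend on $a$. The same argument gives a $(1-b)$-approximation by sorting.

**Keywords:** Diversification, Cascade model, Approximation algorithms

## 1 Introduction

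A user who reads a ranked list may stop at any point, and the chance of stopping depends on the items shown. Diversity is therefore useful only if it comes early enough to be seen. Building on a model of Coppolillo et al. [3], Wang, Tu, and Gionis [7] formalize this in the problem of *maximizing sequential sum diversity* (MaxSSD), which they show to be NP-hard.

Their main result is a constant-factor approximation for non-uniform continuation probabilities in $[a,b]$, where $0<a\le b<1$. It comes in two forms, one for each of the algorithms SB$\tau$I and B$\tau$I. For $n$ items and every integer $2\le\tau\le n$, the respective ratios are

$$
A=\frac{a^\tau(1-b)(1-b^{\tau-1})}{a^\tau(1-b)+b^{\tau+1}},
\qquad
B=\frac{a^3(1-b)^2(1-b^{\tau-1})}{2b(1-a)\bigl(a^2+(\tau-1)b^{\tau+1}\bigr)}.
\tag{1.1}
$$

Ratio $A$ is Theorem 7 of [7]. Ratio $B$ combines its Theorems 2 and 5, and uses the triangle inequality.

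The two forms have separate proofs. For $A$, an optimal ranking is cut into blocks. Distances inside blocks and across blocks are bounded separately, and an arithmetico-geometric series is summed. For $B$, an exchange argument and a telescoping sum reduce MaxSSD to an ordered Hamiltonian-path problem, which then needs a block decomposition of its own.

**Our contributions.** We derive both forms, for the same algorithms, from a single lemma (Lemma 1). The proof uses no sum over blocks, no series, and no exchange argument.

The idea is to keep only the distances to the *first* item. The difficulty in cutting a ranking after position $\tau$ is that the tail interacts with every item of the head. In a star, the tail interacts only with the center. Placing the center in front of the tail gives another star, so there are no cross terms to estimate.

The complete proof consists of Section 4 and Section 5.1. The rest of Section 5 records two by-products. Appendix A, which the main proof does not use, recovers the guarantees of [7] for the Hamiltonian-path problem.

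## 2 Related Work

For sets of fixed size, maximizing the sum of pairwise distances is the max-sum dispersion problem. Hassin et al. [4] and Borodin et al. [2] analyze greedy algorithms for it. Such algorithms carry over to MaxSSD when all continuation probabilities are equal [7, Theorem 6], but that argument does not extend to unequal probabilities.

Item-dependent continuation probabilities appear in the cascade model of sponsored search, studied by Aggarwal et al. [1] and by Kempe and Mahdian [5]. There, every item has a fixed value. An ordered star with a given center is an objective of this kind, and we borrow two ideas from that literature. The first is to bound the tail of a ranking by a discounted copy of the optimum [5]; see also Tang and Yuan [6]. The second is the sorting rule of [1, Theorem 1] and [5], which we use only in Section 5.2. We prove what we need of both.

The closest work is [7], which is the source of the problem, the two algorithms, and the path objective. The inequality $\mathcal H\le2\mathcal S$ in Lemma 2 is also theirs, and we include its one-line proof. Our contribution is the use of the star as the intermediate objective. Apart from those in [7], we know of no earlier proofs of (1.1).

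## 3 Preliminaries

Let $U$ be a set of $n\ge2$ items. Each item $u$ has a *continuation probability* $p_u\in[0,b]$, where $b<1$. The distance $d:U\times U\to\mathbb R_{\ge0}$ is symmetric, with $d(u,u)=0$. We call $d$ *metric* if it also satisfies the triangle inequality.

A *sequence* $X=(x_1,\dots,x_k)$ is a possibly empty list of distinct items, and a *ranking* is a sequence of length $n$. We write $X_j$ for the prefix of length $j$, and $\|$ for concatenation. We set $p_X=\prod_{x\in X}p_x$, so that $p_X\le b^{|X|}$.

### 3.1 Problem Definition

The user scans a sequence from the front. On reaching an item $u$, the user accepts it and moves on with probability $p_u$, and otherwise leaves.

**Definition 1** (Sequential sum diversity). For a sequence $X$, let $\mathcal S(X)$ be the expected sum of the distances over all unordered pairs of accepted items.

Counting ordered pairs would double every value and change no ratio.

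**Problem 1** (MaxSSD). Find a ranking that maximizes $\mathcal S$.

### 3.2 Reformulation and Algorithms

For $i<j$, both $x_i$ and $x_j$ are accepted with probability $p_{X_j}$. Linearity of expectation gives the first formula below. The second defines the *ordered Hamiltonian-path* objective of [7].

$$
\mathcal S(X)=\sum_{i<j}p_{X_j}\,d(x_i,x_j),
\qquad
\mathcal H(X)=\sum_{i<j}p_{X_j}\,d(x_i,x_{i+1}).
\tag{3.1}
$$

Fix an integer $2\le\tau\le n$. Each of the two algorithms chooses a sequence of length $\tau$ by exhaustive search, and appends the other items in any order.

- **SB$\tau$I** chooses the sequence that maximizes $\mathcal S$.
- **B$\tau$I** chooses the sequence that maximizes $\mathcal H$. (This truncated objective is written $\tilde{\mathcal H}$ in [7]. A variant for equal probabilities is treated in Appendix A.)

For an objective $F$, let $F^*_k$ be its maximum over sequences of length $k$. Thus $\mathcal S^*_n$ is the optimum of MaxSSD. For every objective in this paper, appending an item only adds non-negative terms. We use the following consequence without further mention.

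**Observation 1.** If a ranking $O$ begins with the sequence $X$, then $F(X)\le F(O)\le F^*_n$.

## 4 Ordered Star

In this section, we define the auxiliary objective and relate it to $\mathcal S$ and $\mathcal H$.

**Definition 2** (Ordered star). For a sequence $X=(x_1,\dots,x_k)$, let

$$
\mathcal R(X)=\sum_{j=2}^{k}p_{X_j}\,d(x_1,x_j).
$$

The first lemma says that the best star captures a constant fraction of the optimum, and that a short star captures a constant fraction of the best star.

**Lemma 1.** We have $\mathcal R^*_n\ge(1-b)\,\mathcal S^*_n$ and $\mathcal R^*_\tau\ge(1-b^{\tau-1})\,\mathcal R^*_n$.

*Proof.* Let $x\|Y$ be a ranking that maximizes $\mathcal S$. Separating the pairs that contain $x$ from the other pairs gives

$$
\mathcal S^*_n=\mathcal R(x\|Y)+p_x\,\mathcal S(Y)\le\mathcal R^*_n+b\,\mathcal S^*_n.
\tag{4.1}
$$

Now let $x\|Y\|Z$ be a ranking that maximizes $\mathcal R$, where $|Y|=\tau-1$. Separating the terms of $Y$ from those of $Z$ gives

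$$
\mathcal R^*_n=\mathcal R(x\|Y)+p_Y\,\mathcal R(x\|Z)\le\mathcal R^*_\tau+b^{\tau-1}\,\mathcal R^*_n.
\tag{4.2}
$$

Rearranging proves both claims. ∎

**Lemma 2.** Every sequence $X$ satisfies $\mathcal R(X)\le\mathcal S(X)$. If $d$ is metric, then also $\mathcal R(X)\le\mathcal H(X)\le2\,\mathcal S(X)$.

*Proof.* The terms of $\mathcal R$ are the terms of $\mathcal S$ with $i=1$. If $d$ is metric, the coefficients of $p_{X_j}$ in the three objectives satisfy

$$
d(x_1,x_j)\le\sum_{i=1}^{j-1}d(x_i,x_{i+1})
\le\sum_{i=1}^{j-1}\bigl(d(x_i,x_j)+d(x_{i+1},x_j)\bigr)
\le2\sum_{i=1}^{j-1}d(x_i,x_j).
$$

Multiply by $p_{X_j}$ and sum over $j$. ∎

## 5 Non-uniform Continuation Probabilities

We now apply the two lemmas to the algorithms. From here on, let

$$
\rho=(1-b)(1-b^{\tau-1}).
$$

### 5.1 The Best-$\tau$ Items Algorithms

**Theorem 1.** Let $p_u\le b<1$ for all $u\in U$, and let $2\le\tau\le n$. Then SB$\tau$I is a $\rho$-approximation for MaxSSD. If $d$ is metric, then B$\tau$I is a $\rho/2$-approximation for MaxSSD.

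*Proof.* By Lemma 1, $\mathcal R^*_\tau\ge\rho\,\mathcal S^*_n$. Let $O$ and $O'$ be the outputs of SB$\tau$I and B$\tau$I. By Lemma 2,

$$
\mathcal S(O)\ge\mathcal S^*_\tau\ge\mathcal R^*_\tau
\qquad\text{and}\qquad
2\,\mathcal S(O')\ge\mathcal H(O')\ge\mathcal H^*_\tau\ge\mathcal R^*_\tau,
$$

which proves both claims. ∎

**Corollary 1** (Main result of [7]). Let $p_u\in[a,b]$ for all $u\in U$, where $0<a\le b<1$. Then SB$\tau$I is an $A$-approximation for MaxSSD. If $d$ is metric, then B$\tau$I is a $B$-approximation for MaxSSD.

*Proof.* Since $a\le b$, the ratios in (1.1) satisfy

$$
A=\frac{\rho}{1-b+b\,(b/a)^\tau}\le\rho,
\qquad
B=\frac\rho2\cdot\frac{a(1-b)}{b(1-a)}\cdot\frac{a^2}{a^2+(\tau-1)b^{\tau+1}}<\frac\rho2.
$$

The claim follows from Theorem 1. ∎

### 5.2 The Star-sorting Algorithm

The best star can be found exactly, so the exhaustive search can be avoided.

> **Algorithm 1** (Star sorting).
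> 1. For each $x\in U$, form the ranking $O^x$ that starts with $x$ and lists the other items $y$ in non-increasing order of $g_x(y)=p_y\,d(x,y)/(1-p_y)$.
> 2. Return the ranking $O^x$ with the largest value of $\mathcal R$.

**Theorem 2.** Algorithm 1 is a $(1-b)$-approximation for MaxSSD, and it uses $O(n^2\log n)$ operations.

*Proof.* We use the exchange rule of [1, 5]. If the sequence $X$ starts with $x$, then

$$
\mathcal R(X\|y\|z\|Z)-\mathcal R(X\|z\|y\|Z)=p_X(1-p_y)(1-p_z)\bigl(g_x(y)-g_x(z)\bigr).
$$

Hence any ranking that starts with $x$ can be turned into $O^x$ by adjacent swaps that never decrease $\mathcal R$. The output $O$ therefore maximizes $\mathcal R$, and Lemmas 1 and 2 give $\mathcal S(O)\ge\mathcal R^*_n\ge(1-b)\,\mathcal S^*_n$. The work is dominated by $n$ sorts. ∎

### 5.3 Approximation Ratio Analysis

The ratio $\rho$ equals $A$ when $a=b$, and is strictly larger otherwise. For example, take $\tau=3$ and the range $[0.1,0.3]$ from the experiments of [7]. Then $A\approx0.07$ and $B\approx0.03$, whereas Theorem 1 gives about $0.64$ and $0.32$. The ratio $1-b$ of Algorithm 1 exceeds both $A$ and $B$ for every $\tau$.

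None of these ratios tends to $1$ as $\tau$ grows. A bound that does is obtained by removing $\tau$ items, instead of one, in (4.1).

**Theorem 3.** SB$\tau$I is also a $(1-\tau b^{\tau-1}-b^\tau)$-approximation for MaxSSD. In particular, it is a polynomial-time approximation scheme for every fixed $b<1$.

*Proof.* Let $X\|Z$ be an optimal ranking, where $|X|=\tau$. Grouping the pairs by whether they have two, one, or no items in $X$ gives

$$
\mathcal S^*_n=\mathcal S(X)+\sum_{x\in X}p_{X\setminus\{x\}}\,\mathcal R(x\|Z)+p_X\,\mathcal S(Z)
\le\mathcal S^*_\tau+(\tau b^{\tau-1}+b^\tau)\,\mathcal S^*_n.
$$

The output has value at least $\mathcal S^*_\tau$, and the search takes $O(\tau^2n^\tau)$ operations. ∎

## 6 Conclusion

Both guarantees of [7] for non-uniform continuation probabilities follow from the recursions (4.1) and (4.2), and neither needs a lower bound on the probabilities. We have not revisited the results of [7] on hardness, on coverage diversity, or on greedy and arbitrary rankings under equal probabilities.

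Like the original ratios, ours vanish as $b\to1$. It would be interesting to find an equally short argument that gives an absolute constant for metric distances and arbitrary probabilities.

## A Guarantees for the Ordered Hamiltonian Path

MaxOHP is the problem of finding a ranking that maximizes $\mathcal H$. Our main proof bypasses it. For completeness, we recover Theorems 2–5 of [7], which concern this problem.

For a sequence $X$, write $e_i=d(x_i,x_{i+1})$ and $\ell(X_j)=e_1+\dots+e_{j-1}$. Then $\mathcal H(X)=\sum_jp_{X_j}\,\ell(X_j)$.

### A.1 The Best-$\tau$ Items Algorithm

Let $\mathcal E(X)=\sum_ip_{X_{i+1}}e_i$, so that $\mathcal E\le\mathcal H$. When all probabilities equal $p$, the variant of B$\tau$I in [7] chooses its first $\tau$ items to maximize $\mathcal E/(1-p)$.

**Theorem 4.** B$\tau$I is a $\rho$-approximation for MaxOHP. If all probabilities equal $p\in(0,1)$, the variant is a $(1-p^{\tau-1})(1-p^{n-\tau+1})$-approximation for MaxOHP.

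*Proof.* Let $O=(x_1,\dots,x_n)$ maximize $\mathcal H$. In (3.1), the terms with $i\ge\tau$ sum to

$$
p_{O_{\tau-1}}\,\mathcal H\bigl((x_\tau,\dots,x_n)\bigr)\le b^{\tau-1}\,\mathcal H^*_n.
$$

For $i<\tau$, the coefficient of $e_i$ is $\sum_{j>i}p_{O_j}\le p_{O_{i+1}}/(1-b)$, so these terms sum to at most $\mathcal E^*_\tau/(1-b)$. Hence $\mathcal H^*_\tau\ge\mathcal E^*_\tau\ge\rho\,\mathcal H^*_n$, which is the first claim.

For equal probabilities, take $b=p$. The coefficient of $e_i$ in any ranking is $p^{i+1}(1-p^{n-i})/(1-p)$. The output of the variant thus has value at least $(1-p^{n-\tau+1})\,\mathcal E^*_\tau/(1-p)$, and the second claim follows. ∎

The first ratio improves the ratio $\rho\,a^2/(a^2+(\tau-1)b^{\tau+1})$ of [7, Theorem 5]. The second is the bound reached in the proof of [7, Theorem 3].

### A.2 The Greedy-matching Algorithm

The greedy-matching algorithm of [7] repeatedly selects the farthest pair of unused items. It places the $i$-th pair in positions $2i-1$ and $2i$. The following bound holds for either orientation of each pair, and uses the standard charging argument for greedy matchings.

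**Theorem 5.** If all probabilities equal $p$, greedy matching is a $1/4$-approximation for MaxOHP.

*Proof.* Let $O$ be the output, and let $w_i$ be the distance within its $i$-th pair. Take any ranking $O'$ and any $1\le m<n$. Let $f_1\ge\dots\ge f_m$ be the sorted edge lengths of the path $O'_{m+1}$.

The first $i-1$ pairs touch at most $4(i-1)$ edges of this path. So, if $4i-3\le m$, one of its $4i-3$ longest edges is still available at step $i$, and $w_i\ge f_{4i-3}$. The $i$-th pair then lies in $O_{m+1}$, because $2i-1\le4i-3\le m$. Therefore

$$
\ell(O'_{m+1})\le4\sum_{i=1}^{\lceil m/4\rceil}w_i\le4\,\ell(O_{m+1}).
$$

Multiplying by $p^{m+1}$ and summing over $m$ gives $\mathcal H(O')\le4\,\mathcal H(O)$. ∎

This holds for every $p$ and $n$, and improves the asymptotic ratio $3(e-1)/(16e^2)\approx0.044$ of [7, Theorem 4].

### A.3 The Reduction

**Theorem 6.** Let $d$ be metric, and let $p_u\in[a,b]$ for all $u\in U$, where $0<a\le b<1$. Put $c=\max\bigl\{1-b,\ \frac{a(1-b)}{b(1-a)}\bigr\}$. Every $\alpha$-approximate ranking for MaxOHP is a $(c\alpha/2)$-approximate ranking for MaxSSD.

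*Proof.* Since $\mathcal H\le2\mathcal S$, it suffices to show that $\mathcal H^*_n\ge c\,\mathcal S^*_n$. Lemmas 1 and 2 give $\mathcal H^*_n\ge\mathcal R^*_n\ge(1-b)\,\mathcal S^*_n$.

The second constant is that of [7, Theorem 2], and for it we only condense their exchange argument. Let $O=(x_1,\dots,x_n)$ maximize $\mathcal S$. Put $m_k=\sum_{i<k}d(x_i,x_k)$ and $r_k=p_{x_k}/(1-p_{x_k})$. Swapping $x_k$ and $x_{k+1}$ lowers $\mathcal S$ by

$$
p_{O_{k-1}}(1-p_{x_k})(1-p_{x_{k+1}})\bigl(r_km_k-r_{k+1}(m_{k+1}-e_k)\bigr),
$$

which is non-negative by optimality. Hence $r_{k+1}m_{k+1}\le r_km_k+\frac b{1-b}e_k$. Since $m_1=0$, induction gives

$$
\frac a{1-a}\,m_j\le r_jm_j\le\frac b{1-b}\,\ell(O_j).
$$

Multiplying by $p_{O_j}$ and summing over $j$ gives $\mathcal H(O)\ge\frac{a(1-b)}{b(1-a)}\,\mathcal S^*_n$. ∎
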